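\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}

\begin{document}
\title{Distributed Linear Classification with $\tilde O(d^{13/10})$ Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two parties hold an adversarial split of a linearly separable dataset in $\R^d$ and want a classifier with training error $\eps$. Daum\'e, Phillips, Saha and Venkatasubramanian showed that $O(d^2\log 1/\eps)$ words of communication suffice. The later protocol of Braverman, Kol, Moran and Saxena uses $O(d^2\log d)$ words on finite-precision data.

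We improve these bounds in two ways. Our main result is a randomized protocol that sends $O(d^{13/10}\,\mathrm{polylog}(d/\gamma)\log 1/\eps)$ \emph{bits} when the data has margin $\gamma$. The exponent of $d$ is thus $13/10$ for every inverse-polynomial margin. With no margin assumption, we give a deterministic protocol that makes no errors and sends $O(d^2)$ words, where a word holds one integer coordinate or one index. This second bound is optimal up to a constant factor.
\end{abstract}

\section{Introduction}

When training data is spread over several machines, the cost of learning is often dominated by what the machines say to each other. Daum\'e et al.~\cite{DPSV} studied this cost for linear classifiers on adversarially divided data. Their main theorem is a two-party boosting protocol that reaches error $\eps$ with $O(d^2\log 1/\eps)$ words. The factor $d^2$ arises because every round of boosting sends $O(d)$ points with $d$ coordinates each.

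We show that a round of boosting can be much cheaper. If the data has margin $\gamma$, then
\[
O\big(d^{13/10}\log^{C}(d/\gamma)\log(1/\eps)\big)
\]
bits suffice in expectation, for an absolute constant $C$ (Theorem~\ref{thm:main}). The margin enters only through its logarithm. For example, suppose the points and some perfect classifier have $b$-bit integer coordinates, so that each takes $O(d)$ words as in the accounting of~\cite{DPSV}. Then $\log(1/\gamma)=O(b+\log d)$.

Some assumption of this kind is necessary, because general $b$-bit data requires $\Omega(d^2b)$ bits. For such data we give a deterministic protocol with $O(d^2(b+\log d+\log 1/\eps))$ bits (Theorem~\ref{thm:grid}). The word length and $\log 1/\eps$ are multiplied in~\cite{DPSV}, and here they are added. If a word is long enough to index the coordinates and the points, we get zero error with the optimal $O(d^2)$ words.

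As in~\cite{DPSV,BKMS}, the output need not be a single hyperplane and only communication is charged. Both of our protocols use exhaustive local search.

\paragraph{Outline.}
Section~\ref{sec:back} fixes the model. Section~\ref{sec:ls} builds a cheap distributed least-squares step, which Section~\ref{sec:two} uses to prove the main theorem. Section~\ref{sec:grid} treats data without a margin, and Section~\ref{sec:k} treats $k$ parties.

\paragraph{Related Work.}
Balcan et al.~\cite{BBFM} found the boosting protocol independently of~\cite{DPSV}. Kane et al.~\cite{KLMY} proved a lower bound of $\tilde\Omega(d+\log 1/\eps)$ on the number of transmitted examples. The closest later work is that of Braverman et al.~\cite{BKMS}. They learn halfspaces over a known finite domain $U$ with $O(d\log d\log|U|)$ bits, which is $O(d^2b\log d)$ for $b$-bit coordinates. Our second protocol removes the factor $\log d$ for integer data when $d$ and the number of points are $2^{O(b)}$. It does not cover arbitrary domains.

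For well-conditioned linear programs on $k$ machines, Ghadiri et al.~\cite{GLPSWY} use $\tilde O(kd^{1.5}b+d^2b)$ bits. Dagan, Kur and Shamir~\cite{DKS} showed that one-way protocols that output a hyperplane need $\Omega(d^2)$ bits, even at margin $\Theta(d^{-1/2})$. The perceptron and random projections give bounds polynomial in $1/\gamma$~\cite{BBFM,DKS}. All published bounds we know that are polylogarithmic in $1/\gamma$ are at least quadratic in $d$.

We borrow several tools. Outlier removal, and peeling confidently classified points into a decision list, go back to~\cite{BFKV,DV}. Filtering with sketched matrix functions comes from robust estimation~\cite{DHL,DKPP}. Preconditioning with one machine's data is standard in distributed optimization~\cite{SSZ}. Charging large residuals to a least-squares energy is in the spirit of~\cite{CKMST}, and our final count is a perceptron argument. The main new step is to shorten the perceptron's update vectors by cancelling them against points of the other party (Lemmas~\ref{lem:tail} and~\ref{lem:match}). The second protocol draws on Forster's isotropic position~\cite{For}, lattice-based dimension reduction as in~\cite{Jia}, and quantization with side information as in~\cite{Dav}.

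\section{Background}\label{sec:back}

\paragraph{Model.}
A dataset $D\subset\R^d$ with labels $\ell(z)\in\{\pm1\}$ is divided among the parties. There is an unknown unit vector $w^*$ with
\[
s(z):=\ell(z)\,w^*\!\cdot z>0\qquad\text{for all }z\in D.
\]
Affine separators reduce to this case by adding a coordinate. The output is a function on $\R^d$, determined by the transcript, that misclassifies at most $\eps|D|$ points. The data has \emph{margin} $\gamma$ if $|z|\le1$ and $s(z)\ge\gamma$ on $D$, where $|\cdot|$ is the Euclidean norm. The parties know $\gamma$. We assume $d\ge2$ and $\gamma,\eps\le1/2$. The letter $C$ denotes large absolute constants, and $\log$ is base two.

\paragraph{One label per party.}
As in~\cite{BKMS}, it is enough to solve the \emph{pure} problem. There, party $A$ holds only positive points $X$ and party $B$ holds only negative points $Y$.

\begin{lemma}\label{lem:pure}
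The $k$-party problem with error $\eps$ reduces to $k^2$ pure problems, each solved with error at most $\eps/k$ on each of its two sets.
\end{lemma}
\begin{proof}
Let $X_i,Y_i$ be the positive and negative points of party $i$, and let $h_{ij}$ solve the pure problem $(X_i,Y_j)$. When $i=j$, the party runs both sides and sends the transcript. Output $\max_i\min_j h_{ij}$. A point of $X_i$ is misclassified only if one of $h_{i1},\dots,h_{ik}$ errs on it. A point of $Y_j$ is misclassified only if one of $h_{1j},\dots,h_{kj}$ does.
\end{proof}

\paragraph{Sampling bounds.}
Besides Hoeffding's inequality we use three known facts. Let $G$ be an $m\times d$ matrix of independent random signs.
\begin{enumerate}
\item[(F1)] For fixed $x$, we have $0.8|x|^2\le|Gx|^2/m\le1.2|x|^2$ except with probability $2e^{-\Omega(m)}$~\cite{Ach}.
\item[(F2)] For bounded $Q\subset\R^d$ and a standard Gaussian vector $\zeta$, the matrix deviation inequality~\cite{LMPV} states that
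$\E\sup_{x\in Q}\big||Gx|-\sqrt m\,|x|\big|\le C\,\E\sup_{x\in Q}|\zeta\cdot x|$.
\item[(F3)] Take $n$ independent positive semidefinite $d\times d$ matrices, each with norm at most $L$ and mean $\preceq I$. Their average is $\preceq2I$ except with probability $d(e/4)^{n/L}$~\cite{Tro}.
\end{enumerate}

\section{Least Squares on Filtered Data}\label{sec:ls}

Until the proof of Theorem~\ref{thm:main}, $X$ and $Y$ are multisets of $N\ge d/\gamma$ points each, with margin $\gamma$. Put $\Lambda=\log N$. We write $a\lesssim a'$, or $a=\tilde O(a')$, for $a\le C\Lambda^Ca'$. Every point has \emph{mass} $1/N$, so the total mass is $2$. We write $\av f_S=\frac1N\sum_{z\in S}f(z)$.

The parties build a decision list while shrinking a set $S$ of \emph{live} points, initially $X\cup Y$. A point leaves $S$ in one of two ways. It may be \emph{removed} by a newly appended rule that applies to it, or it may be \emph{discarded} privately by its owner. A point is \emph{lost} if it is discarded, if a rule that mislabels it is appended while it is live, or if it is live at the end. The list is correct on every point that is not lost. To obtain a weak learner we must keep the lost mass bounded away from $1$.

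\paragraph{Precision.}
Truncating coordinates to $O(\log(d/\gamma))$ bits costs at most half the margin, so we assume this has been done. The final classifier truncates its input in the same way. Numbers are sent with $O(\Lambda^2)$ bits. Each joint computation below applies $O(\Lambda)$ affine maps of norm $N^{O(1)}$, so magnitudes and error amplification are at most $2^{O(\Lambda^2)}$. We may therefore assume that each resulting vector is within $N^{-20}$ of its exact value, in all the norms we use. Rules are always defined by the transmitted values.

\medskip
Set $\lambda=(\gamma/600)^2$, $L=160\,d\ln(2/\lambda)$ and $K=324$, and define
\[
P=\lambda I+\av{zz^\top}_{S\cap X},\qquad H=\lambda I+\av{zz^\top}_S .
\]
Party $A$ knows $P$, and multiplying a vector by $H$ costs $\tilde O(d)$ bits. The first step makes these two matrices comparable.

\begin{lemma}\label{lem:balance}
There is a procedure \textsc{Balance}, using $\tilde O(d)$ bits, after which
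\[
z^\top P^{-1}z\le L\ \text{ for all }z\in S,\qquad P\preceq H\preceq KP,
\]
except with probability $N^{-10}$. All its calls together lose mass at most $0.15$.
\end{lemma}
\begin{proof}
First $A$ discards, one at a time, live points with $x^\top P^{-1}x>L/8$, updating $P$ as it goes. Each discard multiplies $\det P$ by $1-x^\top P^{-1}x/N\le e^{-L/(8N)}$. Over the whole protocol $\det P$ never increases and stays in $[\lambda^d,2^d]$. The total mass discarded in this way is thus at most $0.05$.

The matrix $P$ is now fixed for the rest of the call. Put $M=P^{-1/2}HP^{-1/2}\succeq I$. A \emph{filter of order $j$} uses the score
\[
\tau(z)=|M^jP^{-1/2}z|^2\in\big[\gamma^2/2,\ (3/\lambda)^{2j+1}\big].
\]
For $O(\Lambda)$ fresh sign vectors $\zeta$ drawn by $A$, the parties compute and publish
$P^{-1/2}M^j\zeta=(P^{-1}H)^jP^{-1/2}\zeta$.
Let $\tilde\tau(z)$ be the average squared inner product of $z$ with these vectors. By (F1), $\tilde\tau$ is within a factor $2$ of $\tau$ on all live points, except with probability $N^{-C}$.

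Next $A$ reports its number of live points in each bucket $\{2^i\le\tilde\tau<2^{i+1}\}$. Whenever $B$ has more than ten times as many, it appends the rule ``this bucket is negative'' and removes its own points in that bucket. The points of $A$ in the bucket are lost, although they stay live. Charging them to the removed points bounds their mass, over all calls, by $0.1$.

Scores in one bucket differ by a factor of at most $8$. Hence the remaining live points $Y'$ of $B$ satisfy
\[
\max_{Y'}\tau\le8\max_{S\cap X}\tau,\qquad \av\tau_{Y'}\le80\av\tau_{S\cap X}\le80\tr M^{2j}.
\]
One filter of order $0$ therefore gives the first claim.

For the second claim, repeat the filter of order $j=\lceil\log d\rceil$. Put $q=2j$, and let $M'\preceq M$ be the matrix after one filter. If $e$ is a unit eigenvector of $M'$ with eigenvalue $\alpha$, Jensen's inequality gives $e^\top M^qe\ge(e^\top Me)^q\ge\alpha^q$. Hence
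\[
\tr M'^{\,q+1}\le\tr(M^qM')=\tr M^q+\av\tau_{Y'}\le81\tr M^q\le\frac{162}{\|M\|_{\rm op}}\tr M^{q+1}.
\]
The last step is H\"older's inequality with $d^{1/(q+1)}\le2$. So $\tr M^{q+1}$ halves as long as $\|M\|_{\rm op}>K$. It starts at most $d(3/\lambda)^{q+1}$, so $\tilde O(1)$ filters give $M\preceq KI$.
\end{proof}

After \textsc{Balance}, let $v$ minimize the energy
\[
\mathcal E_S(v)=\lambda|v|^2+\av{(1-\ell(z)\,v\cdot z)^2}_S .
\]
The iteration $v'\leftarrow v'+K^{-1}P^{-1}(\av{\ell z}_S-Hv')$ contracts the error by $1-1/K$ in the norm defined by $P$. So $O(\Lambda)$ steps, and $\tilde O(d)$ bits, give a public vector $\tilde v$ with $|\tilde v-v|\le1/20$.

The procedure \textsc{Peel} computes $\tilde v$ and appends the rule ``if $|\tilde v\cdot z|\ge0.8$, output the sign of $\tilde v\cdot z$''. Both parties remove their points to which this rule applies. Write $f(z)=\ell(z)\,\tilde v\cdot z$, and let $S'$ be the new live set.

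\begin{lemma}\label{lem:peel}
All calls to \textsc{Peel} together lose mass at most $32/49$, and the sum of $\av{f^2\one_{f\ge4}}_S$ over these calls is at most $8$. If $S'$ has mass at least $1/20$ and $\rho\ge4$, then
\begin{equation}\label{eq:peel}
\tfrac1{10}\av s_{S'}\le\rho\av s_{S\setminus S'}+\av{fs\one_{f\ge\rho}}_S .
\end{equation}
\end{lemma}
\begin{proof}
Let $r(z)=1-\ell(z)\,v\cdot z$, so that $|r-(1-f)|\le1/20$. The minimum energy starts at most $2$ and never increases as $S$ shrinks. A call lowers it by at least $\av{r^2}_{S\setminus S'}$, so these quantities sum to at most $2$. A mislabeled point has $r\ge7/4$, and a point with $f\ge4$ has $|r|\ge f/2$. This proves the first two claims.

The normal equation is $\av{r\ell z}_S=\lambda v$. Taking the inner product with $w^*$ and using $\lambda|v|^2\le2$ gives
\[
\av{rs}_S\le\sqrt{2\lambda}\le\gamma/400\le\av s_{S'}/20 .
\]
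On $S'$ we have $r\ge0.15$. Elsewhere, $r\ge-f\ge-\rho-f\one_{f\ge\rho}$. Since $s>0$, inequality~\eqref{eq:peel} follows.
\end{proof}

\section{A Two-Party Protocol}\label{sec:two}

By~\eqref{eq:peel}, peeling reduces the total margin $\av s_S$ quickly unless the fit overshoots on some points. In that case a weighted sum of the overshooting points is correlated with $w^*$. We add up these sums as a perceptron would, and trim the data so that each new term is nearly orthogonal to the total. The shorter the terms are, the fewer such rounds there can be. To shorten a term, the other party subtracts a combination of its own points, which can only increase the inner product with $w^*$. This cancellation fails only if a halfspace separates the overshooting points from the other party's points by a wide gap. We find those halfspaces beforehand, in low-dimensional sketches.

Let $T$ be a power of two with $d^{3/10}\le T\le N$, to be fixed later. The \emph{scales} are $m=1,2,4,\dots,T$. Set
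\begin{gather*}
E=\lceil\log(40/\gamma^2)\rceil+1,\qquad \eta=\frac1{100E(1+\Lambda)},\qquad \rho=\frac{T}{160\ln(40/\gamma)},\qquad J=\sqrt{4KT/\eta},\\
L_1=\frac{CL\Lambda}{\eta^2},\qquad \xi_m=\sqrt{L_1/m},\qquad \beta_m=\frac{m^2}{1000L_1T},\qquad n_m=\Big\lceil\frac{C\Lambda^3m}{\eta^2\beta_m}\Big\rceil .
\end{gather*}
Note that $L_1\lesssim d$ and $n_m\lesssim dT/m$. Our choice of $T$ will make $\rho\ge4$. The weak learner runs Algorithm~\ref{alg:epoch} $E$ times and outputs the resulting list, with default label $+1$.

\begin{algorithm}[!htbp]
\caption{\textsc{Epoch}}\label{alg:epoch}
\textbf{Setup.} Run \textsc{Balance}, and call the resulting live set and matrices $S_0,P_0,H_0$. Write $\|c\|=(c^\top P_0^{-1}c)^{1/2}$, with dual norm $\|v\|_*=(v^\top P_0v)^{1/2}$. Set $u=0$. For each scale $m$:
\begin{itemize}
\item $A$ sends $R_m=m^{-1/2}GP_0^{-1/2}$, for a fresh $m\times d$ sign matrix $G$. An \emph{$m$-cap} is a set $\{z:a\cdot R_mz>\theta\}$, where $a$ and $\theta$ have $O(\Lambda^2)$-bit entries.
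\item Each party draws $n_m$ of its $N$ points uniformly with replacement. The draws that lie in $S_0$ are its \emph{$m$-witnesses}. It sends $R_mz$ for each of them.
\end{itemize}
\textbf{Rounds.} Repeat $T$ times:
\begin{enumerate}
\item \emph{Trim.} $A$ sends $p=P_0^{-1}u/\|u\|$, or $p=0$ if $u=0$. Each party discards its live points with $|p\cdot z|>J$. It also \emph{retires} its witnesses with $|p\cdot z|>J$ and sends the newly retired indices. A witness stays \emph{active} until it is retired, whether or not it is live.
\item \emph{Cut.} Each party repeats the following for as long as it can. It finds an $m$-cap, at any scale, that contains mass at least $\beta_m$ of its own live points and no active $m$-witness of the other party. It appends a rule giving this cap its own label, and removes its own points in the cap.
\item Run \textsc{Balance} and then \textsc{Peel}.
\item \emph{Cancel.} Each party, with label $\ell$ say, puts $\phi=f\one_{f\ge\rho}$ on its points just peeled and $\phi=0$ elsewhere. If $\av{\phi^2}>32/T$, it resets $\phi$ to $0$. It sends $\omega=\av\phi$ and $c=\av{\phi z}$.

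Let $W$ be the convex hull of $0$ and all active witnesses of the other party. That party chooses $y\in W$ minimizing $|R_T(c-\omega y)|$ and returns $g=\ell\,(c-\omega y)$. Both returned vectors are added to $u$.
\end{enumerate}
\end{algorithm}

\subsection{Analysis}

We first bound the cost and the lost mass. We then prove two structural lemmas, and use them to show that every epoch makes progress.

Call a run \emph{good} if every call to \textsc{Balance} succeeds and the following hold for each epoch, scale and party.
\begin{enumerate}
\item[(G1)] $\big||R_mc|-\|c\|\big|\le\xi_m$ for all $c\in\conv(S_0\cup-S_0)$.
\item[(G2)] Let $U$ be any union of at most $1/\beta_m$ many $m$-caps. The mass of the party's points in $S_0\cap U$ is at most $\eta+(\text{number of its $m$-witnesses in }U)/n_m$.
\item[(G3)] The sum of $zz^\top$ over the party's $m$-witnesses is $\preceq2n_mH_0$.
\end{enumerate}

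\begin{lemma}\label{lem:cost}
A run is good with probability at least $0.9$. A good run uses $\tilde O(dT)$ bits, and its Trim and Cut steps lose mass at most $0.05$ in total.
\end{lemma}
\begin{proof}
Each of the events above fails with probability at most $\eta$. For (G1), apply (F2) and Markov's inequality to $Q=P_0^{-1/2}\conv(S_0\cup-S_0)$. This set has at most $4N$ vertices, each of length at most $\sqrt L$, so the right side of (F2) is $O(\sqrt{L\Lambda})$. For (G2), use Hoeffding's inequality and a union bound over the $2^{O(m\Lambda^2/\beta_m)}$ choices of $U$. For (G3), apply (F3) to the matrices $\one_{z\in S_0}H_0^{-1/2}zz^\top H_0^{-1/2}$, noting that $n_m\ge C\Lambda L$. These failure probabilities sum to at most $5\eta E(1+\Lambda)=0.05$, and those of \textsc{Balance} add less than $0.05$.

At one scale of one epoch, the sketch takes $md$ numbers and the witnesses take $mn_m\lesssim dT$ numbers. Each witness is retired at most once. Each party announces at most $1/\beta_m$ caps, which take $O(m/\beta_m)\lesssim dT$ numbers. Everything else costs $\tilde O(d)$ bits per round.

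The transmitted vector $p$ has $\|p\|_*^2\le2$, and $H_0\preceq KP_0$. By Markov's inequality and (G3), a Trim step discards mass at most $\eta/T$ and retires at most $\eta n_m/T$ of each party's $m$-witnesses. So trimming loses at most $\eta E\le0.01$.

Finally, let $U$ be the union of the $m$-caps that one party announces in one epoch. Every $m$-witness of the other party in $U$ has been retired, so there are at most $\eta n_m$ of them. By (G2), these caps lose mass at most $2\eta$. Summing over parties, scales and epochs gives at most $0.04$.
\end{proof}

From now on the run is good. The next lemma says that few points of one party stick out far beyond the witnesses of the other. It holds for all directions at once, including those that depend on the sketches.

\begin{lemma}\label{lem:tail}
After a Cut step, let $Z$ be the live points of one party, and let $W$ be the convex hull of $0$ and the active witnesses of the other. For $\|v\|_*\le1$, put $e_v(z)=v\cdot z-\max_{y\in W}v\cdot y$. Then at every scale $m$,
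\[
\av{e_v^2\,\one_{e_v>3\xi_m}}_Z\le\frac{m}{25\,T}.
\]
\end{lemma}
\begin{proof}
Fix a scale $j$. By (G1), every $c\in\conv(S_0\cup-S_0)$ satisfies
\[
\min_{|a|\le1}\,(v\cdot c-a\cdot R_jc)\le\|c\|-|R_jc|\le\xi_j .
\]
The minimax theorem gives a single $a$ with $|a|\le1$ and $|v\cdot z-a\cdot R_jz|\le\xi_j$ for all $z\in S_0$.

Put $\theta_0=\max_{y\in W}v\cdot y$. The other party's active witnesses have $a\cdot R_jz\le\theta_0+\xi_j$. The points of $Z$ with $e_v>3\xi_j$ have $a\cdot R_jz>\theta_0+2\xi_j$. The gap leaves room to round $a$ and a threshold, so some $j$-cap contains all of the latter points and none of the former. Since the Cut step has ended, the points of $Z$ with $e_v>3\xi_j$ have mass less than $\beta_j$.

Because $0\in W$, we have $e_v\le\sqrt L\le\xi_1$ on $Z$. Summing over the ranges $3\xi_j<e_v\le3\xi_{j/2}$ for $j=2,4,\dots,m$ gives the bound
\[
\sum_j18\,\xi_j^2\beta_j=\frac{18}{1000\,T}\sum_jj\le\frac{m}{25\,T}.\qedhere
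\]
\end{proof}

\begin{lemma}\label{lem:match}
Each vector $g$ returned in a Cancel step satisfies
\[
w^*\!\cdot g\ge\av{\phi s},\qquad |p\cdot g|\lesssim T^{-3/2},\qquad \|g\|\lesssim d^{1/10}/T .
\]
\end{lemma}
\begin{proof}
The witnesses spanning $W$ have label $-\ell$, so $\ell\,w^*\!\cdot y\le0$. This gives the first claim.

The nonzero values of $\phi$ are at least $\rho$, so $\omega\le\av{\phi^2}/\rho\lesssim T^{-2}$. The support of $\phi$ and the active witnesses all passed this round's Trim step. Hence $|p\cdot g|\le2\omega J\lesssim T^{-3/2}$.

For the last claim, let $m$ be the largest power of two not exceeding $d^{1/5}$. By the minimax theorem, Cauchy--Schwarz and Lemma~\ref{lem:tail},
\[
\min_{y\in W}\|c-\omega y\|=\max_{\|v\|_*\le1}\av{\phi\,e_v}
\le3\xi_m\omega+\sqrt{\frac{32}T}\sqrt{\frac m{25T}}
\lesssim\frac{d^{2/5}}{T^2}+\frac{d^{1/10}}T .
\]
Every vector $c-\omega y$ lies in $2\omega\conv(S_0\cup-S_0)$. By (G1), minimizing through $R_T$ therefore misses this minimum by at most $4\omega\xi_T\le4\omega\xi_m$. The claim follows since $T\ge d^{3/10}$.
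\end{proof}

Rounding changes each of these three inequalities by $O(N^{-20})$. This is negligible next to $T^{-3/2}$ and $\gamma$, and we absorb it in the constants below.

\begin{lemma}\label{lem:epoch}
Suppose an epoch ends with a live set $S_1$ of mass at least $1/20$, and $\av{s^2}_{S_1}>\frac12\av{s^2}_{S_0}$. Then $T\lesssim d^{3/10}$.
\end{lemma}
\begin{proof}
We bound the final value of $\|u\|$ from both sides.

\emph{Upper bound.} If $g$ is the sum of the two vectors added in a round, then
\[
\|u+g\|^2=\|u\|^2+2\|u\|\,p\cdot g+\|g\|^2 .
\]
Let $u_{\max}$ be the largest value of $\|u\|$ in the epoch. Summing over the rounds and using Lemma~\ref{lem:match} gives $u_{\max}^2\lesssim u_{\max}T^{-1/2}+d^{1/5}/T$. Therefore
\begin{equation}\label{eq:upper}
\|u\|\lesssim d^{1/10}\,T^{-1/2}.
\end{equation}

\emph{The total margin stays large.} Put $\sigma^2=\av{s^2}_{S_0}\ge\gamma^2/20$. Then $\|w^*\|_*^2\le\lambda+\sigma^2\le2\sigma^2$. For the party with label $\ell$, take $v=\ell w^*/(\sqrt2\sigma)$ in Lemma~\ref{lem:tail}. The maximum of $v\cdot y$ over $W$ is $0$, so $e_v=s/(\sqrt2\sigma)$. Using $m=T$ for both parties, the points with $s>3\sqrt2\,\sigma\xi_T$ contribute at most $4\sigma^2/25$ to $\av{s^2}_{S_1}$. The other points contribute at least $\sigma^2/4$, and so
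\begin{equation}\label{eq:margin}
\av s_{S_1}\ge\frac{\sigma}{17\,\xi_T}.
\end{equation}

\emph{Lower bound.} Call a round \emph{fast} if its \textsc{Peel} has $\av s_{S\setminus S'}\ge\av s_{S'}/(20\rho)$. Such a round lowers $\ln\av s_S$ by at least $1/(40\rho)$. Since $\av s_S$ stays in $[\gamma/20,2]$, at most $40\rho\ln(40/\gamma)=T/4$ rounds are fast. By Lemma~\ref{lem:peel}, some $\phi$ is reset in at most $T/4$ rounds.

In each of the other rounds, \eqref{eq:peel} and Lemma~\ref{lem:match} show that $w^*\!\cdot u$ grows by at least $\av s_{S'}/20\ge\av s_{S_1}/20$. There are at least $T/2$ such rounds, and no round decreases $w^*\!\cdot u$. With~\eqref{eq:margin},
\[
\|u\|\ge\frac{w^*\!\cdot u}{\sqrt2\,\sigma}=\Omega\Big(\frac T{\xi_T}\Big)\gtrsim\frac{T^{3/2}}{\sqrt d}.
\]
Comparing this with~\eqref{eq:upper} gives $T^2\lesssim d^{3/5}$.
\end{proof}

\begin{theorem}\label{thm:main}
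For data in $\R^d$ with margin $\gamma$, there is a private-coin two-party protocol whose output always misclassifies at most $\eps|D|$ points, and whose expected communication is
\[
O\big(d^{13/10}\log^C(d/\gamma)\log(1/\eps)\big)\text{ bits.}
\]
\end{theorem}
\begin{proof}
Let $T$ be the least power of two above $(2\Lambda)^{C_1}d^{3/10}$. Choose the constant $C_1$ so that $\rho\ge4$ and the conclusion of Lemma~\ref{lem:epoch} is false. Take $N=\lceil(d/\gamma)^{C_2}\rceil$, with $C_2$ so large that $T\le N$ and the bit budget of Lemma~\ref{lem:cost} is at most $10^{-5}N$. A run that exceeds this budget is abandoned.

In a good run, every epoch halves $\av{s^2}_S$ until the live mass is below $1/20$. This happens within $E$ epochs, because $\gamma\le s\le1$. By Lemmas~\ref{lem:balance}, \ref{lem:peel} and~\ref{lem:cost}, the lost mass is then at most
\[
0.15+\tfrac{32}{49}+0.05+0.05<0.91 .
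\]

By Lemma~\ref{lem:pure}, it remains to solve a pure problem $(X,Y)$ of arbitrary size. Given distributions $\mu$ on $X$ and $\nu$ on $Y$, the parties draw $N$ points from each and run the weak learner. Its output $h$ is one of at most $2^{10^{-5}N+1}$ functions. By Hoeffding's inequality and a union bound, with probability at least $1/2$ we get
\[
\mu(h=-1)+\nu(h=1)\le0.93 .
\]
The parties exchange these two errors, rounded up to multiples of $0.01$, and start again unless the sum is at most $0.95$. After $O(1)$ expected attempts they hold an $h$ with $\E_\mu h-\E_\nu h\ge0.1$. Each attempt costs $\tilde O(dT)=\tilde O(d^{13/10})$ bits.

Now boost with multiplicative weights. Starting from $F=0$, take $\mu\propto e^{-F}$ on $X$ and $\nu\propto e^{F}$ on $Y$, find $h$, and add $h/20$ to $F$. Let $Z_A$ be the average of $e^{-F}$ on $X$, and $Z_B$ the average of $e^F$ on $Y$. By Hoeffding's lemma, each step multiplies $Z_AZ_B$ by at most $e^{-0.1/20+1/400}=e^{-1/400}$. After $O(\log1/\eps)$ steps, $Z_AZ_B\le\eps^2/e$.

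Party $A$ then sends the integer $\theta$ with $\eps/e<Z_Ae^\theta\le\eps$. The output is positive exactly where $F>\theta$. By Markov's inequality, its error is at most $Z_Ae^\theta\le\eps$ on $X$ and at most $Z_Be^{-\theta}\le\eps$ on $Y$.
\end{proof}

\section{A Two-Party Protocol without a Margin}\label{sec:grid}

This section is independent of the previous two and has its own notation. Let $X,Y\subset\Z^d$ be a pure instance with at most $N$ points each, all of length at most $R=2^b\sqrt d$.

The public state consists of a rational subspace $V$ of dimension $n$, an inner product $(\cdot,\cdot)$ on $V$ with norm $\|\cdot\|$, and positive functions $p,q$ on $V\setminus\{0\}$. Write $p(Z)=\sum_{z\in Z}p(z)$, and likewise for $q$. We maintain
\begin{equation}\label{eq:inv}
p(z)\,q(z)=\|z\|^2,\qquad p(X\cap V)\,q(Y\cap V)\le1/4 .
\end{equation}
Initially $V=\R^d$ and $p(z)=q(z)=\|z\|=|z|/(2NR)$. Points outside $V$ have already been labeled. If one party has no points in $V$, all of $V$ gets the other label and the protocol stops.

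The invariant lets us label long vectors. Party $A$ sends the integer $i$ with $p(X\cap V)\le2^i<2p(X\cap V)$. Every $x\in X\cap V$ has $p(x)\le2^i$. Every $y\in Y\cap V$ with $\|y\|\ge1$ has $p(y)\ge1/q(Y\cap V)>2^i$. The aim is therefore to make the norm grow.

Let $\hat z=z/\|z\|$. Let $\mu\propto p$ and $\nu\propto q$ be probability distributions on $X\cap V$ and $Y\cap V$. Let $\mathcal N$ be a public $\frac1{20}$-net of the unit sphere of $V$, of size $2^{O(n)}$. A \emph{step} applies the first of the following updates that is available.
\begin{enumerate}
\item If some $v\in\mathcal N$ has $\E_\mu(v,\hat z)^2\ge4/n$, then $A$ sends $v$, and $p$ is multiplied by $e^{2/n}(1-\frac12(v,\hat z)^2)$. Party $B$ has the same option with $\nu$ and $q$.
\item If some $v\in\mathcal N$ has $\E_\mu(v,\hat z)^2\le1/(2n)$, then $A$ sends $v$, and $p$ is multiplied by $e^{-1/(2n)}(1+(v,\hat z)^2)$. Again $B$ has the same option.
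\item The parties find $j$ and $v$ as in Lemma~\ref{lem:mean} below. They multiply $p$ by $e^{2^j/(32n)}(1-\frac18(v,\hat z))$ and $q$ by $1+\frac18(v,\hat z)$.
\end{enumerate}
The new norm is defined by $\|z\|^2=p(z)q(z)$.

For a rational subspace $W\subseteq V$, let $\Delta(W)$ be the Gram determinant, in the current inner product, of a basis of the lattice $W\cap\Z^d$. Set $\Delta(\{0\})=1$. Only finitely many $W$ have $\Delta(W)\le1$, since the wedge product of such a basis is an integer vector of bounded length. After each step the parties take a canonical minimizer $V'$ of $\Delta$. If $V'\ne V$, they label $V\setminus V'$ by the threshold rule above and \emph{shrink} $V$ to $V'$.

\subsection{Analysis}

\begin{lemma}\label{lem:mean}
Suppose updates 1 and 2 are unavailable, and put $g=\E_\mu\hat z-\E_\nu\hat z$. The parties can find an integer $0\le j\le\log(4n)$ and a vector $v\in\mathcal N$ with $(v,g)\ge2^j/(4n)$, deterministically, using $O((j+1)n)$ bits.
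\end{lemma}
\begin{proof}
For either distribution, the seminorm $v\mapsto(n\E(v,\hat z)^2)^{1/2}$ lies between $1/\sqrt2$ and $2$ on $\mathcal N$. On the whole sphere it is therefore at most $2/0.95$, and hence at least $1/\sqrt2-2/19>1/2$. Let the unit vector $w\in V$ represent a positive multiple of the functional $z\mapsto w^*\!\cdot z$. Since $|(w,\hat z)|\ge(w,\hat z)^2$,
\[
2\ge\|g\|\ge(w,g)=\E_\mu|(w,\hat z)|+\E_\nu|(w,\hat z)|\ge\frac1{2n}.
\]

Try $j=0,1,\dots$ in turn, with $r=2^j/n$. Fix a maximal $(r/20)$-separated subset of the unit ball. By a volume bound, it can be colored greedily with $121^n$ colors so that distinct points within distance $3r$ get different colors.

Party $A$ sends the color of the point $a$ nearest to $\E_\mu\hat z$. Party $B$ finds the point $a'$ of that color nearest to $\E_\nu\hat z$. It sends the $v\in\mathcal N$ maximizing $(v,a'-\E_\nu\hat z)$. Party $A$ replies with $(v,\E_\mu\hat z)$ to within $r/20$. Party $B$ accepts if the resulting estimate of $(v,g)$ is at least $0.3r$. A trial costs $O(n)$ bits, and acceptance implies $(v,g)\ge r/4$.

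Some $j$ in the stated range has $r/2\le\|g\|\le r$. For this $j$ we have $\|a-\E_\nu\hat z\|\le1.05r$, so $a'=a$. Then $(v,g)\ge0.95\cdot0.45r-0.05r>0.35r$, and $B$ accepts.
\end{proof}

\begin{theorem}\label{thm:grid}
For separable data with $b$-bit integer coordinates, there is a deterministic two-party protocol that classifies every point correctly using $O(d^2(b+\log d+\log|D|))$ bits. Error $\eps$ can be reached deterministically with $O(d^2(b+\log d+\log1/\eps))$ bits.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:pure} we may assume the instance is pure. Updates 1 and 2 do not increase the sum they affect. Update 3 multiplies the product of the two sums by at most $\exp(2^j/(32n)-(v,g)/8)\le1$. Each step replaces $\|z\|^2$ by the positive definite form $e^{\alpha/n}(\|z\|^2+\kappa(v,z)^2)$, where $(\alpha,\kappa)$ is
\[
(2,-\tfrac12),\qquad(-\tfrac12,1),\qquad\text{or}\qquad(2^j/32,-\tfrac1{64}).
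\]
So~\eqref{eq:inv} is maintained. At a shrink, any integer vector $z\in V\setminus V'$ satisfies
\[
\Delta(V')\le\Delta(V'+\R z)\le\Delta(V')\|z\|^2 .
\]
Hence $\|z\|\ge1$, and all data points in $V\setminus V'$ are labeled correctly.

Our potential is $\ln\Delta(V)$. It starts at $-2d\ln(2NR)$. Before every step $V$ minimizes $\Delta$; initially this holds because Euclidean Gram determinants of independent integer vectors are at least $1$. In particular, the potential before a step is never positive.

A step multiplies $\Delta(W)$ by $e^{\alpha\dim W/n}(1+\kappa\|v_W\|^2)$, where $v_W$ is the orthogonal projection of $v$ on $W$. This factor is always at least $1/2$. For $W=V$ it is at least $e^{2^j/70}$, taking $j=0$ for updates 1 and 2. There are now two cases.
\begin{itemize}
\item At most $d$ steps are followed by a shrink. Each costs $O(d\log d)$ bits. Each lowers the potential by at most $\ln2$, because $V$ was a minimizer before the step.
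\item Any other step costs $O((j+1)d)$ bits and raises the potential by at least $2^j/70$. These steps therefore cost $O(d^2\log(2NR))$ bits in total.
\end{itemize}
There are $O(d\log(2NR))$ steps, and each changes $\ln p$ by $O(1)$. So each of the at most $d$ thresholds $i$ takes $O(\log(dNR))$ bits. The total is at most $\Gamma(N):=Cd^2\log(dNR)$ bits, which proves the first claim.

For the second claim, note that the protocol with parameter $N$ has at most $2^{\Gamma(N)+1}$ outputs. Choose $N=\mathrm{poly}(d,b,1/\eps)$ with $2^{\Gamma(N)+1}e^{-\eps N}<1$. By a union bound over random draws, each party has a subset of at most $N$ points that meets the error set of every output whose error on its data exceeds $\eps$. Run the protocol on these subsets.
\end{proof}

If $d$ and $|D|$ are $2^{O(b)}$, this is $O(d^2)$ words of $b$ bits. The matching lower bound is essentially the mistake-tree argument of Feldman and Xiao~\cite{FX}; see also~\cite{BKMS}. We include it to show that it already holds for small datasets.

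\begin{theorem}\label{thm:lower}
Let $m=\lfloor d/2\rfloor$ and $n=m^2b$. Suppose a protocol reaches error $1/4$, with probability at least $1/2$, on every separable set of $n$ points with $b$-bit coordinates. Then it sends at least $n/6-2$ bits in the worst case, even with shared randomness.
\end{theorem}
\begin{proof}
Choose $mb$-bit integers $\theta_1,\dots,\theta_m$. Encode a pair $(t,j)$ by the $m$ base-$2^b$ digits of $t$, followed by the unit vector $e_j\in\R^m$. Label it by the sign of $\theta_j+\frac12-t$, which is linear in the encoding.

For each $j\le m$ and $i\le mb$, let $t_{ij}$ consist of the leading $i-1$ bits of $\theta_j$, then a one, then zeros. Give the $n$ points $(t_{ij},j)$ to $B$. The label of $(t_{ij},j)$ reveals bit $i$ of $\theta_j$. So a classifier, together with the set of pairs $(i,j)$ on which it errs, determines all the $\theta_j$ bit by bit.

Fix coins that succeed on at least half of the $2^n$ inputs. There are at most $2^{0.82n}$ error sets of size at most $n/4$. A $c$-bit protocol must therefore have $2^{c+1}2^{0.82n}\ge2^{n-1}$.
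\end{proof}

\section{$k$-Party Protocol}\label{sec:k}

With $k$ parties, run the $k^2$ pure instances of Lemma~\ref{lem:pure} and forward their transcripts to a coordinator. The two-party results then give the following.

\begin{theorem}
For data with margin $\gamma$, the coordinator obtains an $\eps$-error classifier with $O(k^2d^{13/10}\log^C(d/\gamma)\log(k/\eps))$ expected bits. For separable $b$-bit integer data, it obtains a perfect classifier deterministically with $O(k^2d^2(b+\log d+\log|D|))$ bits.
\end{theorem}

For inverse-polynomial margin and error, the first bound is subquadratic in $d$ whenever $k\le d^{0.35-\Omega(1)}$. For much larger $k$, the protocols of~\cite{DPSV} remain preferable.

\section{Conclusion}

Two parties can classify linearly separable data with about $d^{13/10}$ bits whenever $\log(1/\gamma)=d^{o(1)}$. For word-size integer data with no margin assumption, the cost is $\Theta(d^2)$ words. Neither result applies to exact real inputs with unrestricted margin. We do not know whether the exponent $13/10$ can be lowered to $1$, whether the search for caps can be made efficient, or whether the dependence on $k$ can be made linear.

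\end{document}
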